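\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}

\title{On the Limits of Convex Social Optima in Mean Field Games with Increasing Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the equivalence between mean field equilibria and convex social optima extends beyond gradient couplings. We consider convex agents with states in the unit ball, an increasing $1$-Lipschitz coupling, and a system cost chosen independently of the agents' costs. Accuracy is the worst-case Nash error of the social optimum in the large population limit. In a Hilbert space, if some system cost has error $\delta$, then a convex one has error $O(\delta^{2/3})$. An explicit example shows that this exponent is optimal in every dimension greater than one. If the Jacobian of the coupling is symmetric up to $\tau$, the error is $O(\tau\log(1/\tau))$, and this is optimal in infinite dimension. For couplings that depend on a distribution over a large finite set, with the total variation norm, the error can be of order $\sqrt{\tau}$. This is the worst possible order for couplings defined on the unit ball of a finite-dimensional normed space.
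\end{abstract}

\section{Introduction}
In a mean field game, many strategic agents affect one another only through a statistic of the population \cite{LL}, \cite{HCM}. Such a game is especially tractable when its equilibria solve a convex program. This approach goes back to traffic assignment \cite{BMW} and underlies the theory of potential mean field games \cite{LL}, \cite{Graber}.

Li, Zhang and Zhao \cite{LZZ} developed the approach for agents with states in a Hilbert space, who pay a Lipschitz price $F(m)$ determined by the average state $m$. They showed that the mean field equilibria minimize the sum of the individual costs and a convex system cost. Their introduction announces this for increasing $F$, but their Theorem~2 also needs $F$ to be a gradient. The journal version \cite{LZZ2} relaxes convexity of the individual costs and keeps the gradient condition. In dimension two or more, an arbitrarily small perturbation can destroy that condition. Later studies such as \cite{CR}, \cite{CDDL} compare equilibria with the optimum of the total cost, which is a different question. Closer to ours is the theory of near-potential games \cite{COP}, where the error is linear in the distance to a potential game, but the potential need not be convex. Approximately convex functions are close in value to convex ones in finite dimension \cite{HU}, though not always in infinite dimension \cite{CP}. Prices, however, require closeness of derivatives. For functions of one variable, P\'ales \cite{Pales} obtained this with a linear bound. We know of no earlier sharp bound in several variables.

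This paper asks how accurate a convex social optimum can be when $F$ is increasing and nearly a gradient. States lie in the unit ball and $F$ is $1$-Lipschitz. There are three contributions. First, suppose that $F$ is within $\delta$ of a gradient on a Hilbert space. The worst-case error of the best convex system cost is then of order $\delta^{2/3}$ in every dimension from two to infinity (Theorems~\ref{th:updelta} and \ref{th:lowdelta}). Second, suppose that the Jacobian of $F$ has asymmetry at most $\tau$. The error is then $O(\tau\log(1/\tau))$, and the logarithm is necessary in infinite dimension (Theorems~\ref{th:uptau} and \ref{th:lowtau}). Third, we consider coupling through the distribution of the states, an extension proposed in \cite{LZZ}. There the error can be of order $\sqrt\tau$, which matches our upper bound for couplings on the unit ball of a finite-dimensional normed space (Theorems~\ref{th:updelta} and \ref{th:dist}).

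An increasing gradient always has a convex potential, so convexity is free in \cite{LZZ}. Our results show that it is no longer free once the gradient condition holds only approximately: every convex system cost can be worse than a nonconvex one by an unbounded factor. They can also be read as sharp stability estimates for the fact that an increasing conservative field is cyclically monotone \cite{Rock}.

Section II sets up the game and the welfare problem, and Section III computes the Nash error of a system cost. Section IV constructs convex system costs. Section V proves the lower bounds in Hilbert spaces, and Section VI treats coupling through the distribution.

\section{Problem Formulation}
This section recalls the game of \cite{LZZ}, for bounded states, and defines the accuracy of a social optimum.

\subsection{The Mean Field Game}
Let $\X$ be a real Hilbert space or a finite-dimensional normed space, with closed unit ball $B$. Prices belong to the dual space $\X^*$, carry the dual norm, and act on states by $p\cdot x$. Fix a convex set $K\subseteq B$, which is $B$ unless stated otherwise.

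Agent $i\in\{1,\ldots,N\}$ chooses $x_i$ in a nonempty compact convex set $\X_i\subseteq K$ to minimize
\begin{equation}\label{eq:game}
J_i=V_i(x_i)+F(m)\cdot x_i+G(m),\quad m=\frac1N\sum_{j=1}^Nx_j .
\end{equation}
Here $V_i$ is continuous and convex, and $G$ is a fixed Lipschitz function. We call $(\X_i,V_i)_{i\le N}$ a population. A profile is an $\epsilon$-Nash equilibrium if no agent can reduce $J_i$ by more than $\epsilon$ by a unilateral change.

\begin{assumption}\label{as:F}
The coupling $F:B\to\X^*$ is (i) $1$-Lipschitz and (ii) increasing, that is, $(F(x)-F(y))\cdot(x-y)\ge0$ for all $x,y\in B$.
\end{assumption}

Other radii and Lipschitz constants reduce to this case by scaling. Values of $F$ outside $B$ do not enter the game.

\subsection{Examples}
\subsubsection{Affine coupling}
Constrained linear quadratic games \cite{GPCL} have $F(m)=Am+b$ on a Euclidean space. This coupling is increasing if $A+A^T\succeq0$. It is a gradient only if $A=A^T$.

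\subsubsection{Coupling through the distribution}
Let $\X=\ell_1(S)$ for a finite set $S$, and let $K$ be the probability simplex. Then $x_i$ is a distribution over $S$, and $m$ is the distribution of the population. The norm is total variation, and Assumption~\ref{as:F}(ii) is the monotonicity condition of Lasry and Lions \cite{LL}.

\subsection{The Social Welfare}
A system cost is a continuously differentiable function $\phi:\X\to\R$. Its social optima are the solutions of
\begin{equation}\label{eq:welfare}
\min_{x_i\in\X_i}\ \sum_{i=1}^NV_i(x_i)+N\phi(m).
\end{equation}
Our $N\phi$ is the function called $\phi$ in \cite{LZZ}. As there, it may depend on $F$ but not on the population.

\begin{definition}
Let $\epsilon_N(\phi)$ be the least $\epsilon$ such that, for every population of size $N$, every solution of (\ref{eq:welfare}) is an $\epsilon$-Nash equilibrium of (\ref{eq:game}). The Nash error of $\phi$ is $\Err_K(\phi)=\limsup_{N\to\infty}\epsilon_N(\phi)$.
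\end{definition}

\section{Characterizing the Nash Error}
We first remove the agents from the problem.

\begin{theorem}\label{th:error}
Under Assumption~\ref{as:F}, every system cost satisfies
\begin{equation}\label{eq:error}
\Err_K(\phi)=\sup_{z,x,x'\in K}\big(F(z)-\nabla\phi(z)\big)\cdot(x-x').
\end{equation}
In particular, $\Err_B(\phi)=2\sup_B\|F-\nabla\phi\|$.
\end{theorem}
\begin{proof}
At a solution of (\ref{eq:welfare}), first-order optimality and convexity of $V_i$ show that $x_i$ minimizes $V_i(x)+\nabla\phi(m)\cdot x$ on $\X_i$. A deviation to $x'$ moves $m$ by at most $2/N$. It therefore gains at most $(F(m)-\nabla\phi(m))\cdot(x_i-x')+O(1/N)$, uniformly over populations.

Conversely, fix $z\in K$, distinct $x,x'\in K$, and $\eta>0$. Give agents $2,\ldots,N$ the set $\{z\}$. Give agent $1$ the segment $x_\theta=x+\theta(x'-x)$, $0\le\theta\le1$, with cost $V_1(x_\theta)=\eta\theta-\nabla\phi(z)\cdot x_\theta$. The derivative of (\ref{eq:welfare}) in $\theta$ is
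\[
\eta+(\nabla\phi(m)-\nabla\phi(z))\cdot(x'-x),
\]
which is positive for large $N$. Hence the social optimum is $\theta=0$. By moving to $x'$, agent $1$ gains at least $(F(z)-\nabla\phi(z))\cdot(x-x')-\eta-O(1/N)$.
\end{proof}

Thus the best Nash errors on $B$ of arbitrary and of convex system costs are $2\delta(F)$ and $2\delta_c(F)$, where
\begin{align*}
\delta(F)&=\inf_{\phi}\ \sup_B\|F-\nabla\phi\|,\\
\delta_c(F)&=\inf_{\phi\text{ convex}}\ \sup_B\|F-\nabla\phi\|.
\end{align*}

We also use a local measure of the failure of the gradient condition. Let
\[
I(y,z)=\int_0^1F(y+\theta(z-y))\cdot(z-y)\,d\theta .
\]
Then $I(y,z)=-I(z,y)$, and Assumption~\ref{as:F} gives
\begin{equation}\label{eq:I}
0\le I(y,z)-F(y)\cdot(z-y)\le\tfrac12\|z-y\|^2 .
\end{equation}

\begin{definition}
The asymmetry $\tau(F)$ is the least $\tau$ such that, for all $x,y,z\in B$,
\begin{equation}\label{eq:tau}
|I(x,y)+I(y,z)-I(x,z)|\le\tfrac\tau2\|x-y\|\,\|z-y\| .
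\end{equation}
\end{definition}

If $F$ is continuously differentiable, Stokes' theorem on triangles shows that $\tau(F)$ is the supremum of $|DF(x)v\cdot w-DF(x)w\cdot v|$ over $x,v,w\in B$.

\begin{remark}\label{rm:affine}
An increasing affine coupling on a Hilbert space has $\delta(F)=\delta_c(F)=\tau(F)/2$. The symmetric part of $A$ gives the upper bound, and integrating $F-\nabla\phi$ around unit circles centered at the origin gives the lower bound. The losses found below are therefore nonlinear effects.
\end{remark}

\begin{remark}
The model of \cite{LZZ} also has independent noises, with $\phi$ evaluated at $\E m$. For states in the unit ball of a Hilbert space, $\E\|m-\E m\|\le N^{-1/2}$. The first half of the proof above then holds with $O(N^{-1/2})$ in place of $O(1/N)$. Allowing such noise therefore leaves (\ref{eq:error}) unchanged.
\end{remark}

\section{Connection to Convex Social Welfare Optimization}
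This section builds convex system costs as suprema of affine functions. The following lemma, an interpolation argument of Landau type, passes from values to gradients.

\begin{lemma}\label{lm:smooth}
Let Assumption~\ref{as:F} hold, let $\psi:\X\to\R$ be convex and Lipschitz, and let $0<r<1/2$. Suppose that
\[
\psi(z)-\psi(y)\le F(y)\cdot(z-y)+Mr
\]
whenever $y,z\in B$ and $\|z-y\|=r$. Then $\delta_c(F)\le M+3r$.
\end{lemma}
\begin{proof}
Let $\|y\|\le1-r$ and $p\in\partial\psi(y)$. Taking $z=y+rv$ for all unit vectors $v$ gives $\|p-F(y)\|\le M$.

Let $\tilde\psi$ be a Moreau envelope of $\psi$, formed with any Euclidean structure if $\X$ is not a Hilbert space. It is convex and continuously differentiable, and its gradient at a point is a subgradient of $\psi$ at the proximal point \cite{BC}. Since $\psi$ is Lipschitz, a small envelope parameter keeps these two points within distance $r$.

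Put $\phi(y)=\tilde\psi((1-2r)y)/(1-2r)$. For $y\in B$, we have $\nabla\phi(y)\in\partial\psi(y')$ with $\|y'\|\le1-r$ and $\|y'-y\|\le3r$. Hence $\|\nabla\phi(y)-F(y)\|\le M+3r$.
\end{proof}

\begin{theorem}\label{th:updelta}
Let Assumption~\ref{as:F} hold.

(i) If $\X$ is a Hilbert space, then $\delta_c(F)\le7\,\delta(F)^{2/3}$.

(ii) If $\X$ is a finite-dimensional normed space, then $\delta_c(F)\le7\min\{\delta(F),\tau(F)/2\}^{1/2}$.
\end{theorem}
\begin{proof}
Suppose that $\delta>0$ and $f:B\to\R$ satisfy
\begin{equation}\label{eq:f}
|f(z)-f(y)-I(y,z)|\le\delta\|z-y\|,\quad y,z\in B .
\end{equation}
Such an $f$ exists for every $\delta>\delta(F)$. It also exists for every $\delta>\tau(F)/2$, by (\ref{eq:tau}) with $f(y)=I(0,y)$. It suffices to prove the two bounds with this $\delta$. The linear cost $F(0)\cdot y$ gives $\delta_c(F)\le1$, so we may assume below that $r<1/2$.

From (\ref{eq:I}) and (\ref{eq:f}),
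\begin{equation}\label{eq:minor}
f(x)+F(x)\cdot(y-x)\le f(y)+\delta\|y-x\| .
\end{equation}

For (i), let $r=\delta^{2/3}$ and
\[
\psi(y)=\sup_{x\in B}\big\{f(x)+F(x)\cdot(y-x)+r(2x\cdot y-\|x\|^2)\big\}.
\]
This function is convex and Lipschitz. The last term in the braces equals $r\|y\|^2-r\|y-x\|^2$. The choice $x=y$ and (\ref{eq:minor}) give, on $B$,
\[
0\le\psi(y)-f(y)-r\|y\|^2\le\frac{\delta^2}{4r}=\frac{r^2}4 .
\]
If $\|z-y\|=r$, then $\|z\|^2-\|y\|^2\le2r$. By (\ref{eq:I}) and (\ref{eq:f}), Lemma~\ref{lm:smooth} applies with $M=\delta+r/2+2r+r/4\le4r$.

For (ii), let $r=\sqrt\delta$ and omit the last term in $\psi$. Now (\ref{eq:minor}) gives $0\le\psi-f\le2\delta$ on $B$. Lemma~\ref{lm:smooth} applies with $M=\delta+r/2+2\delta/r\le4r$.
\end{proof}

A small asymmetry allows a much better bound in a Hilbert space. We take a supremum over chains, as in Rockafellar's construction \cite{Rock}. Our chains have a fixed length, and a penalty forces them to approach their endpoint geometrically.

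\begin{theorem}\label{th:uptau}
Let $\X$ be a Hilbert space and let Assumption~\ref{as:F} hold. If $\tau(F)\le\tau$ and $0<\tau\le1/2$, then
\[
\delta_c(F)\le\tau\big(5+4\log_2(1/\tau)\big).
\]
\end{theorem}
\begin{proof}
Let $k=\lceil\log_2(1/\tau)\rceil$ and $x_0=0$. To each chain $x_1,\ldots,x_k\in B$ associate the affine function
\begin{align*}
\ell(y)={}&\sum_{j=1}^kI(x_{j-1},x_j)+F(x_k)\cdot(y-x_k)\\
&+2\tau\sum_{j=1}^k\big(\|y\|^2-\|y-x_j\|^2\big).
\end{align*}
Its slope is $F(x_k)+4\tau\sum_jx_j$. The supremum $\psi$ of these functions is convex and Lipschitz.

Fix $y\in B$ and $\eta>0$, and take a chain with $\ell(y)\ge\psi(y)-2\tau\eta^2$. Put $r_j=\|x_j-y\|$ for $0\le j\le k$, and $r_{k+1}=0$. Replace a single point $x_j$, $1\le j\le k$, by $y$. The second line of $\ell(y)$ increases by $2\tau r_j^2$. The first line decreases by at most $\frac\tau2r_j(r_{j-1}+r_{j+1})$. For $j<k$, this follows from (\ref{eq:tau}) for the triples $(x_{j-1},y,x_j)$ and $(x_j,y,x_{j+1})$. For $j=k$, use the first triple and $F(x_k)\cdot(y-x_k)\le I(x_k,y)$.

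The total increase is at most $2\tau\eta^2$. Hence $r_j^2\le\frac14r_j(r_{j-1}+r_{j+1})+\eta^2$, and so
\begin{equation}\label{eq:rec}
r_j\le\tfrac14(r_{j-1}+r_{j+1})+\eta,\quad1\le j\le k .
\end{equation}
Let $Q$ be the maximum of $r_j-2^{-j}-2\eta$ over $0\le j\le k+1$. If $Q>0$, it is not attained at $j=0$ or $j=k+1$, and (\ref{eq:rec}) gives the contradiction $Q\le Q/2$. Thus $r_k\le2^{-k}+2\eta$. The slope of $\ell$ is therefore within $M_0+2\eta$ of $F(y)$, where $M_0=2^{-k}+4\tau k$.

Apply this conclusion at a point $z\in B$, use $\psi(y)\ge\ell(y)$, and let $\eta\to0$. For all $y,z\in B$ we obtain
\[
\psi(z)-\psi(y)\le F(z)\cdot(z-y)+M_0\|z-y\| .
\]
Lemma~\ref{lm:smooth} applies with $M=M_0+r$ for every small $r$. Hence $\delta_c(F)\le M_0$, which gives the claim.
\end{proof}

\section{Lower Bounds in Hilbert Spaces}
This section shows that neither the exponent $2/3$ nor the logarithm can be improved.

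\subsection{Couplings Close to a Gradient}
The idea is to let one price oscillate on a very short scale. Matching that price fixes the difference between $\phi$ on two nearby lines. The difference oscillates, so $\phi$ can be convex on both lines only if it bends much more than the other price allows.

\begin{theorem}\label{th:lowdelta}
Let $\X$ be a Hilbert space of dimension at least two, and let $0<\delta\le10^{-4}$. There is a coupling that is smooth, increasing and $1$-Lipschitz on all of $\X$, with
\[
\delta(F)\le\delta,\qquad\delta_c(F)\ge\delta^{2/3}/500 .
\]
\end{theorem}
\begin{proof}
Let $(x,t)$ be the coordinates along two orthonormal vectors. Let $a=1/20$ and $s=1/(2\pi n)$, where $n$ is a positive integer. Define
\begin{equation}\label{eq:planar}
F=\Big(a^2s^2x,\ \frac t2+as^2\sin\omega\Big),\quad\omega=\frac xs+\frac t{s^2},
\end{equation}
with all other components zero. The Jacobian in these coordinates is
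\[
\begin{pmatrix}a^2s^2&0\\ as\cos\omega&\frac12+a\cos\omega\end{pmatrix}.
\]
Its norm is less than $1$, and its quadratic form at $(v,w)$ is at least $(as|v|-|w|/2)^2$. Hence $F$ is increasing and $1$-Lipschitz. The function
\begin{equation}\label{eq:planarf}
f=\tfrac12a^2s^2x^2+\tfrac14t^2-as^4\cos\omega
\end{equation}
has $\nabla f-F=(as^3\sin\omega,0)$. Thus $\delta(F)\le as^3$.

Let $\phi$ be convex, with $\|\nabla\phi-F\|\le\epsilon$ on $\frac34B$. We claim that $\epsilon\ge as^2/40$, and may assume $\epsilon\le as^2/\pi$. For $|x|\le1/2$, put $u_0(x)=\phi(x,0)$ and $u_1(x)=\phi(x,\pi s^2)$. Integration in $t$ gives
\begin{equation}\label{eq:pin}
\big|u_1(x)-u_0(x)-\tfrac14\pi^2s^4-2as^4\cos(x/s)\big|\le\pi s^2\epsilon .
\end{equation}
For $|k|<n$, let
\[
\Delta_ku=u((k+1)\pi s)-2u(k\pi s)+u((k-1)\pi s).
\]
Convexity makes $\Delta_ku_0$ and $\Delta_ku_1$ nonnegative. By (\ref{eq:pin}),
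\begin{align*}
\Delta_ku_0+\Delta_ku_1&\ge|\Delta_k(u_1-u_0)|\\
&\ge8as^4-4\pi s^2\epsilon\ge4as^4 .
\end{align*}
On the other hand, the first component of (\ref{eq:planar}) gives $|u_0'|,|u_1'|\le a^2s^2/2+\epsilon$. The sum over $k$ telescopes to four first differences, so
\[
4\pi s\big(\tfrac12a^2s^2+\epsilon\big)\ge(2n-1)\,4as^4\ge\tfrac2\pi as^3 .
\]
Hence $\epsilon\ge as^2\big(\frac1{2\pi^2}-\frac a2\big)\ge as^2/40$, as claimed.

Choose the least $n$ with $as^3\le\delta$. Since $\delta\le10^{-4}$, we have $s\ge\frac12(20\delta)^{1/3}$. Therefore $\epsilon\ge s^2/800\ge\delta^{2/3}/500$.
\end{proof}

\begin{remark}
By (\ref{eq:minor}), the function (\ref{eq:planarf}) satisfies the convexity inequality at $\theta y+(1-\theta)z$ up to $2\delta\theta(1-\theta)\|y-z\|$. On an interval, such a function is the sum of a convex function and an $O(\delta)$-Lipschitz function \cite{Pales}. The proof above, applied after mollifying the convex part, shows that this decomposition fails in the plane.
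\end{remark}

\subsection{Couplings with a Nearly Symmetric Jacobian}
The coupling (\ref{eq:planar}) has asymmetry $as$, far larger than its error, so Theorem~\ref{th:uptau} needs a different example. We stack $n$ layers along a coordinate $t$. In layer $j$, a natural potential $f$ bends downward in one direction, while $F$ remains increasing. A random walk that takes one step in each layer adds up these defects. Testing convex functions along dyadic martingales is a classical device \cite{Pisier}. We describe the construction in a general norm, because Section VI uses it again.

\begin{assumption}\label{as:data}
The following data are given.

(i) A functional $t\in\X^*$ with $\|t\|\le1$, and seminorms $|\cdot|_1,\ldots,|\cdot|_n$ induced by positive semidefinite symmetric forms, with $|v|_j\le\|v\|$.

(ii) Smooth functions $g_1,\ldots,g_n$ and a number $\gamma\in(0,1]$ such that, on $B$,
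\[
|g_j|\le2\gamma,\quad|dg_j(v)|\le|v|_j,\quad|d^2g_j(v,w)|\le\frac{|v|_j|w|_j}{\gamma}.
\]

(iii) A skew-symmetric $n\times n$ matrix $H$ and a number $\kappa\ge1$ with $\sum_i|H_{ji}|\le\kappa$ for all $j$.
\end{assumption}

Fix a smooth $\chi:\R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Put $\chi_j(t)=\chi(2nt-j)$ and $\Lambda=12\kappa^2$. For $\sigma>0$, define
\begin{gather}
a_j=\sum_iH_{ji}g_i,\qquad b_j=\tfrac\Lambda2|x|_j^2+a_jg_j,\nonumber\\
f=\frac{t^2}4+\sigma\Big(\frac{\Lambda+1/4}2\sum_i|x|_i^2-\sum_j\chi_j(t)\,b_j\Big),\nonumber\\
R=\sum_ja_j\nabla g_j,\qquad F=\nabla f+\sigma R.\label{eq:stack}
\end{gather}
We also write $\Omega_x(v,w)=\sum_{i,j}H_{ji}\,dg_i(v)\,dg_j(w)$, with derivatives taken at $x$. This form is skew-symmetric.

\begin{lemma}\label{lm:mono}
There is an absolute constant $c_0>0$ with the following property. Under Assumption~\ref{as:data}, if $\sigma\kappa^4n^2\le c_0$, then (\ref{eq:stack}) satisfies Assumption~\ref{as:F}, and
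\[
\tau(F)=2\sigma\sup_{x,v,w\in B}|\Omega_x(v,w)| .
\]
\end{lemma}
\begin{proof}
We have
\[
DR\,v\cdot w=\Omega_x(v,w)+\sum_ia_i\,d^2g_i(v,w).
\]
The last sum is symmetric, which gives the formula for $\tau(F)$.

Let $C$ denote absolute constants and put $|v|^2=\sum_i|v|_i^2$. On $B$,
\begin{gather*}
|a_j|\le2\kappa\gamma,\qquad|da_j(v)|\le\kappa\max_{i\ne j}|v|_i,\\
|b_j|+\|d^2b_j\|\le C\kappa^2,\qquad|db_j(v)|\le C\kappa^2\max_i|v|_i .
\end{gather*}
The $\chi_j$ have disjoint supports, $|\chi_j'|\le Cn$, and $|\chi_j''|\le Cn^2$. Hence $\|DF\|\le\frac12+C\sigma\kappa^2n^2\le1$ if $c_0$ is small.

Fix a point of $B$, and choose $j$ so that all $\chi_i(t)$ with $i\ne j$ vanish near it. Then
\begin{equation}\label{eq:form}
\begin{split}
DFv\cdot v={}&\tfrac12t(v)^2+\sigma q\\
&-\sigma\big(2\chi_j'\,t(v)\,db_j(v)+\chi_j''\,b_j\,t(v)^2\big),
\end{split}
\end{equation}
where
\[
q=(\Lambda+\tfrac14)|v|^2+\sum_ia_i\,d^2g_i(v,v)-\chi_j\,d^2b_j(v,v).
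\]
Put $\rho^2=\sum_{i\ne j}|v|_i^2$ and $P=\Lambda|v|_j^2+a_j\,d^2g_j(v,v)$. Since $|a_i\,d^2g_i(v,v)|\le2\kappa|v|_i^2$, we have $P\ge0$. Since $H_{jj}=0$,
\begin{align*}
d^2b_j(v,v)&=P+2\,da_j(v)\,dg_j(v)+g_j\,d^2a_j(v,v)\\
&\le P+2\kappa\rho|v|_j+2\kappa\rho^2 .
\end{align*}
Using $0\le\chi_j\le1$ and $2\kappa\rho|v|_j\le\frac18|v|_j^2+8\kappa^2\rho^2$, we obtain
\[
q\ge\tfrac14|v|^2+(\Lambda-4\kappa)\rho^2-2\kappa\rho|v|_j\ge\tfrac18|v|^2 .
\]
By Young's inequality, the second line of (\ref{eq:form}) is at least $-\frac\sigma8|v|^2-C\sigma\kappa^4n^2t(v)^2$. Hence $DFv\cdot v\ge0$ if $c_0$ is small.
\end{proof}

\begin{lemma}\label{lm:walk}
In the setting of Lemma~\ref{lm:mono}, let $z_0,y_1,z_1,\ldots,y_n,z_n$ be random points of $K$ with finitely many values. Suppose that, for some numbers $\alpha$ and $\beta$:

(a) $w_j=2n(y_j-z_{j-1})$ lies in $K-K$, and $|w_j|_i=0$ for all $i$;

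(b) $\E[z_j\mid y_j]=y_j$ and $t(y_j)=t(z_j)=j/(2n)$;

(c) $(g_i(z_j),|z_j|_i^2)$ equals $(\alpha,\beta)$ if $i\le j$ and $(0,0)$ if $i>j$.

\noindent Then every convex system cost satisfies
\begin{equation}\label{eq:walk}
\tfrac32\Err_K(\phi)\ge\sigma\Big(\alpha^2\sum_{i<j}H_{ji}-\frac{n\beta}8-2\sup_B\|R\|\Big),
\end{equation}
where the sum is over all pairs $i<j$.
\end{lemma}
\begin{proof}
Let $h=\phi-f$, so that $\nabla h=(\nabla\phi-F)+\sigma R$. By (a), each $dg_i(w_j)$ vanishes on $B$, and so does $R\cdot w_j$. Thus (\ref{eq:error}) gives
\[
h(y_j)-h(z_{j-1})\ge-\Err_K(\phi)/(2n).
\]
Also, every $g_i$ and $|\cdot|_i$ has the same value at $y_j$ as at $z_{j-1}$. At $y_j$ and $z_j$, we have $\chi_j=1$ and $\chi_i=0$ for $i\ne j$. By (c),
\[
f(z_j)-f(y_j)=\sigma\Big(\frac\beta8-\alpha^2\sum_{i:\,i<j}H_{ji}\Big).
\]
Jensen's inequality gives $\E\phi(z_j)\ge\E\phi(y_j)$. Summing over $j$, we get
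\[
\E[h(z_n)-h(z_0)]\ge\sigma\Big(\alpha^2\sum_{i<j}H_{ji}-\frac{n\beta}8\Big)-\frac{\Err_K(\phi)}2 .
\]
Integrating $\nabla h$ along the segment from $z_0$ to $z_n$ bounds the left side by $\Err_K(\phi)+2\sigma\sup_B\|R\|$.
\end{proof}

We now need a matrix of small norm whose triangular part is large. The Hilbert matrix is the standard example \cite{KP}. We use Hilbert's inequality \cite[Sec.~8.12]{HLP}, which states that
\begin{equation}\label{eq:hilbert}
\Big|\sum_{i\ne j}\frac{v_iw_j}{j-i}\Big|\le\pi\|v\|_2\|w\|_2,\quad v,w\in\R^n .
\end{equation}

\begin{theorem}\label{th:lowtau}
There are absolute constants $c,\tau_0>0$ with the following property. Let $\X$ be a Hilbert space of dimension $2\le d\le\infty$, and let $0<\tau\le\tau_0$. Some coupling satisfying Assumption~\ref{as:F} has
\[
\tau(F)\le\tau,\qquad\delta_c(F)\ge c\,\tau\ln\min\{d,1/\tau\}.
\]
\end{theorem}
\begin{proof}
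Let $n=\min\{d-1,\lfloor\tau^{-1/3}\rfloor\}$. If $\ln n<14\pi^2$, then $\min\{d,1/\tau\}$ is bounded by an absolute constant. A skew-symmetric linear coupling then suffices, by Remark~\ref{rm:affine}.

Otherwise, take orthonormal vectors $e_0,\ldots,e_n$, and set
\begin{gather*}
t(x)=e_0\cdot x,\qquad|x|_j=|e_j\cdot x|,\qquad\gamma=\frac1{2\pi\sqrt n},\\
g_j(x)=\gamma\big(1-\cos(e_j\cdot x/\gamma)\big),\quad H_{ji}=\frac1{j-i}\ \ (i\ne j).
\end{gather*}
Assumption~\ref{as:data} holds with $\kappa=2(1+\ln n)$. Let $\sigma=\tau/(2\pi)$. For small $\tau_0$, we have $\sigma\kappa^4n^2\le c_0$. Since $|g_i(x)|\le|x|_i$, inequality (\ref{eq:hilbert}) gives $|\Omega_x(v,w)|\le\pi$ and $\|R(x)\|\le\pi$ for $x,v,w\in B$. Lemma~\ref{lm:mono} gives Assumption~\ref{as:F} and $\tau(F)\le\tau$.

Let $z_0=0$, $y_j=z_{j-1}+e_0/(2n)$ and $z_j=y_j\pm\pi\gamma e_j$, with independent fair signs. These points have squared norm at most $1/2$. Lemma~\ref{lm:walk} applies with $K=\frac34B$, $\alpha=2\gamma$ and $\beta=\pi^2\gamma^2$. Moreover,
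\[
\sum_{i<j}H_{ji}=\sum_{k=1}^{n-1}\frac{n-k}k\ge n(\ln n-1).
\]
For every convex $\phi$, (\ref{eq:error}) and (\ref{eq:walk}) now yield
\[
\tfrac94\sup_K\|F-\nabla\phi\|\ge\sigma\Big(\frac{\ln n}{\pi^2}-7\Big)\ge\frac{\sigma\ln n}{2\pi^2}.
\]
Finally, $\ln n$ is at least an absolute constant times $\ln\min\{d,1/\tau\}$.
\end{proof}

\begin{remark}
More general convex programs of the form (\ref{eq:welfare}) do not avoid these bounds. Replace $N\phi(m)$ by any continuously differentiable convex function $W(x_1,\ldots,x_N)$, chosen independently of the population. Then $\phi(z)=W(z,\ldots,z)/N$ is convex. Given $z\in\frac34B$ and a unit vector $v$, give agent $i$ the segment from $z$ to $z-v/4$ and the linear cost with slope $-\nabla_iW(z,\ldots,z)$. The profile $(z,\ldots,z)$ is a social optimum. Averaged over the agents, a unilateral move to $z-v/4$ gains at least $\frac14(F(z)-\nabla\phi(z))\cdot v-O(1/N)$. Both constructions above use only points of $\frac34B$, and the circles in Remark~\ref{rm:affine} may be taken of radius $3/4$. Hence Theorems~\ref{th:lowdelta} and \ref{th:lowtau} also bound the Nash error of $W$, up to a constant factor and an $O(1/N)$ term.
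\end{remark}

\section{Case Study: Coupling Through the Distribution}
We return to the second example of Section II. In total variation, a martingale in the simplex can take many steps of unit length. This turns the logarithmic loss into a power.

\begin{theorem}\label{th:dist}
There are absolute constants $c,\tau_0>0$ with the following property. For $0<\tau\le\tau_0$, there is a set $S$ with $2^{O(1/\sqrt\tau)}$ elements and a coupling on the unit ball of $\ell_1(S)$ that satisfies Assumption~\ref{as:F}, $\tau(F)\le\tau$ and $\delta(F)\le\tau/4$, such that
\[
\Err_K(\phi)\ge c\sqrt\tau
\]
for every convex system cost, where $K$ is the probability simplex.
\end{theorem}
\begin{proof}
Let $n=\lfloor\sqrt{c_0/\tau}\rfloor$, $\sigma=\tau/16$ and $S=\{0,1\}^n\times\{0,1\}$. For $x\in\ell_1(S)$ and a binary word $\xi$, let $x[\xi]$ be the mass of the points whose first component begins with $\xi$. Let $t(x)$ be the mass of the points whose second component is $1$. Define
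\[
\langle x,v\rangle_j=\sum_{\xi\in\{0,1\}^{j-1}}\big(x[\xi0]-x[\xi1]\big)\big(v[\xi0]-v[\xi1]\big),
\]
and put $|x|_j^2=\langle x,x\rangle_j$ and $g_j=\frac12|x|_j^2$. Let $H_{j,j-1}=1$ and $H_{j-1,j}=-1$, with all other entries zero. Assumption~\ref{as:data} holds with $\gamma=1$ and $\kappa=2$, and $\sigma\kappa^4n^2\le c_0$.

To bound the asymmetry, consider the multilinear form
\[
T(x,v,x',w)=\sum_{i,j}H_{ji}\langle x,v\rangle_i\langle x',w\rangle_j .
\]
Its largest absolute value on $B^4$ is attained at point masses. For point masses $x$ and $v$, the sequence $k_j=\langle x,v\rangle_j$ equals $1$ before the first bit at which their first components differ, $-1$ at that bit, and $0$ afterwards. If they never differ, it is identically $1$. With $k_0=k_{n+1}=0$, its total variation is at most $4$. Since $(Hk)_j=k_{j-1}-k_{j+1}$, we get $\|Hk\|_1\le8$, and so $|T|\le8$ on $B^4$.

Now $\Omega_x(v,w)=T(x,v,x,w)$ and $R(x)\cdot w=\frac12T(x,x,x,w)$. Lemma~\ref{lm:mono} gives Assumption~\ref{as:F} and $\tau(F)\le16\sigma=\tau$. Also $\|R\|\le4$, so $\delta(F)\le4\sigma=\tau/4$.

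Draw a uniform word in $\{0,1\}^n$. Let $\mu_j$ be the uniform distribution on the words that share its first $j$ bits. Let $\nu_j$ be the Bernoulli distribution with mean $j/(2n)$. Put $z_j=\mu_j\otimes\nu_j$ and $y_j=\mu_{j-1}\otimes\nu_j$. Then $2n(y_j-z_{j-1})$ is a difference of two probability vectors with the same first marginal, so condition (a) of Lemma~\ref{lm:walk} holds. Condition (b) holds because the next bit is fair. Condition (c) holds with $\alpha=1/2$ and $\beta=1$. Therefore
\[
\tfrac32\Err_K(\phi)\ge\sigma\Big(\frac{n-1}4-\frac n8-8\Big)\ge\frac\tau{16}\Big(\frac n8-9\Big).
\]
For small $\tau_0$, this is at least a constant times $\sqrt\tau$.
\end{proof}

Since $\Err_K\le\Err_B$, Theorem~\ref{th:dist} shows that Theorem~\ref{th:updelta}(ii) is optimal in both $\delta$ and $\tau$ among bounds that do not depend on the dimension.

\section{Conclusion}
We have measured the stability of the link between mean field equilibria and convex social optima, for increasing Lipschitz couplings and bounded states. In Hilbert spaces of dimension at least two, a distance $\delta$ from the gradient condition costs $\delta^{2/3}$ in the worst case. An asymmetry $\tau$ costs $\tau\log(1/\tau)$ in infinite-dimensional Hilbert spaces, and $\sqrt\tau$ in total variation over large finite sets. We have not determined the cost of asymmetry in a fixed Euclidean dimension, where our bounds leave a gap between $\tau$ and $\tau\log(1/\tau)$. Our upper bounds are existence results, and we make no claim that the system costs of Section IV can be evaluated efficiently.

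\end{document}
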